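# The Number of Iterations Needed for Variable Selection in Heteroscedastic Single Index Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can the relevant variables of a single index quantile regression model be found without iterating? We count iterations as rounds of polynomially many sample averages, each trusted only up to its sampling error. This is the statistical query model, and computation between rounds is free. The covariates are standard Gaussian, their number is a power of the sample size $n$, and at most $s\le n^c$ of them are relevant, for a small $c>0$. The link is unknown and smooth, with positive slope at zero. The conditional density is bounded, bounded below near the quantile and $\alpha$-Hölder in the response. Otherwise it may depend on the covariates arbitrarily.

For a large enough polynomial budget, selecting polynomially small coefficients, or estimating the index at a polynomial rate, takes $\Theta(\min\{s,\log\log n\})$ rounds. When $s$ is a power of $n$, the number is $\log\log n/\log(1+\alpha)+O(1)$. An oracle that knows the relevant variables needs only $O(1+\log s)$ rounds. The lower bounds hold for a linear link, for which one round suffices if the errors are independent of the covariates.

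## 1 Introduction

Least squares regression describes the conditional mean of a response $Y$ given covariates $X\in\mathbb R^d$. In a linear model it needs one look at the data, however heteroscedastic the errors are, because the estimator is a function of a fixed list of averages. Quantile regression describes the conditional $\tau$th quantile $Q_\tau(Y|x)$, and it is computed by returning to the data repeatedly.

A linear model for $Q_\tau(Y|x)$ may be too rigid, and a nonparametric one cannot be fitted when $d$ is large. The single index quantile regression (SIQR) model $Q_\tau(Y|x)=g(\beta^\top x)$ lies between them. When most coordinates of $\beta$ vanish, the others must also be identified.

Wu, Yu and Yu (2010) and Kong and Xia (2012) alternate between estimating $g$ and $\beta$. Christou and Akritas (2016) remove the alternation by starting from a $d$-dimensional nonparametric quantile estimator. They select variables in one step, and select again and estimate in a second. Their method still contains a smoother in full dimension and optimization routines that revisit the data. This raises a basic question: is iteration a feature of the known algorithms, or is it forced by the heteroscedastic model?

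We show that it is forced, and determine how much of it is needed. Under the conditions of Section 2, with $d^K$ averages per round and $K$ a large constant, there are three findings.

1. **Few relevant variables.** In the worst case they are discovered about $K$ at a time, so the number of rounds is linear in $s$. For an oracle it is logarithmic in $s$.
2. **Many relevant variables.** When $s$ is a power of $n$, the best error after $R$ rounds is $\exp\{-\Theta((1+\alpha)^R)\}$, until it becomes polynomially small. No fixed number of rounds gives uniform consistency. For Lipschitz densities, the quadratic convergence of Newton's method is optimal.
3. **Fixed dimension.** A one-round estimator with a polynomial rate needs a number of averages whose exponent in $n$ grows linearly with $d$.

**Earlier work.** Our model of iteration is the statistical query model of Kearns (1998), with its rounds counted. Kasiviswanathan et al. (2011) and Daniely and Feldman (2019) separated one round from many. The closest result we know is that of Dagan and Feldman (2020). They proved exponential one-round lower bounds for classification and convex linear models under worst-case designs, and left several rounds open. Diakonikolas et al. (2025) give a Gaussian index model in which a single moment step fails and iteration succeeds. Lower bounds for several rounds are known for pointer chasing under local privacy (Joseph, Mao and Roth, 2020) and for optimization with local oracles (Nemirovski, 1994; Smith, Thakurta and Upadhyay, 2017). On the algorithmic side, Chen, Liu and Zhang (2019) square the error in each round for linear quantile regression. We know of no earlier lower bound that matches their order of convergence.

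We borrow four ideas:

- a chain of hidden directions, from Nemirovski (1994);
- hiding a direction by matching moments, from Diakonikolas, Kane and Stewart (2017);
- hiding a direction by oscillation, from Song et al. (2017);
- the pairwise correlation argument, from Feldman et al. (2017).

The new part of the lower bounds is a conditional distribution that hides each direction behind the previous one while keeping an exactly linear quantile and a Hölder density.

## 2 Single Index Quantile Regression

Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)$, with $X\sim N(0,I_d)$. Write $F(y|x)$ and $f(y|x)$ for the conditional distribution function and density. Fix $\tau\in(0,1)$ and $\alpha>0$, and put
$$a=1+\alpha,\qquad k=\lceil\alpha\rceil .$$
Fix also an integer $D\ge k$ and a constant $L\ge L_0$, where $L_0$ is large enough in terms of $\tau$ and $\alpha$. Let $\mathcal P(d,s)$ be the set of laws satisfying the following conditions.

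**(C1)** $F(Q(x)|x)=\tau$ for all $x$, where $Q(x)=g(\beta^\top x)$, $\|\beta\|=1$, and $\beta$ has at most $s$ nonzero coordinates.

**(C2)** $|g(0)|\le L$, $g'(0)\ge 1/L$, and $|g^{(j)}|\le L$ for $1\le j\le D+1$.

**(C3)** $f\le L$ everywhere, $f(y|x)\ge 1/L$ when $|y-Q(x)|\le 1/L$, and
$$|\partial_y^kF(y|x)-\partial_y^kF(y'|x)|\le L|y-y'|^{a-k}.$$

The link need not be monotone. The last condition says that $f(\cdot|x)$ is $\alpha$-Hölder. No smoothness in $x$ is assumed.

**Definition.** An *$(R,M,\xi)$-procedure* runs for $R$ rounds. In each round it chooses at most $M$ measurable functions $\phi(x,y)$ with values in $[-1,1]$, using earlier answers and its own randomness. For each $\phi$ it receives a *valid answer*, meaning a number within $\xi$ of $E\phi(X,Y)$. Its guarantees must hold for every rule that produces valid answers.

Gradients, Hessians, kernel sums, slice means and marginal screening statistics are such averages, after truncation and scaling. Put $\xi_n=n^{-1/2}\log n$. Suppose $M$ is polynomial in $n$ and $R=O(\log\log n)$, and use a separate part of the sample in each round. By Hoeffding's inequality, all sample averages are then valid answers for $\xi=\xi_n$, with probability tending to one.

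Fix $0<\kappa<(D+1)/(2D+4)$. Any $\kappa<1/2$ is allowed if the link is smooth enough. We consider two tasks, each to be performed with probability at least $2/3$.

- A procedure *estimates* if $\|\hat\beta-\beta\|\le n^{-\kappa}$ for every law in $\mathcal P(d,s)$.
- A procedure *selects* if it returns the support of $\beta$ for every law in $\mathcal P(d,s)$ whose nonzero coefficients have absolute value at least $3n^{-\kappa}$.

Thresholding turns estimation into selection. Constants $c,C$ may depend on all fixed parameters, but never on $n$, $d$, $s$ or $R$.

### 2.1 The Proposed Estimator

The estimator matches moments. Round all answers to multiples of $\xi_n$, so that only finitely many transcripts can occur. Call a law in $\mathcal P(d,s)$ *compatible* if its expectations are within $2\xi_n$ of all rounded answers so far. The true law is compatible, and the expectations under two compatible laws differ by at most $4\xi_n$. After each round, choose any compatible law $\hat P$ and let $\hat\beta$ be its index.

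For a law $P$, let $p_P$ be the Taylor polynomial of $g$ of degree $D$ at zero, and put $q_P(x)=p_P(\beta^\top x)$. Let $\bar x_i$ be $x_i/\log n$ clipped to $[-1,1]$, and write $\bar x^\mu$ for a monomial in these variables.

For a unit vector $b$, numbers $h,\delta>0$ and a function $q$, the *local moments* $\mathcal M(b,h,q,\delta)$ are the functions
$$1\{|b^\top x|\le h\}\,1\{y\le q(x)+l\delta\}\,(b^\top x/h)^j\,\bar x^\mu,\qquad 0\le l\le k,\quad j,|\mu|\le (k+1)D .$$
The constants $h_0,\epsilon_0,D_0,K_0,C_1$ and the quantity $\epsilon_*$ used below are fixed in Appendix A. Let $h_*$ be the largest number $2^{-j}h_0$ that does not exceed $n^{-1/(2D+4)}$.

**Step 1 (one round).** Query $1\{y\le l\epsilon_0\}\bar x^\mu$ for all integers $|l|\le\epsilon_0^{-2}$ and all $|\mu|\le D_0$.

**Step 2 (repeated).** Query $\mathcal M(b,h,q,h)$ for all $b$ in a set $\mathcal B$ of centres, all $h\in\{h_0,h_0/2,\dots,h_*\}$ and all constants $q\in h\mathbb Z\cap[-L-1,L+1]$.

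The set $\mathcal B$ contains the current $\hat\beta$. If $s\le(\log\log n)^2$, it also contains an $n^{-1/s}$-net of the $s$-sparse unit vectors that have at most $K'=\lfloor K-K_0\rfloor$ nonzero coordinates outside $S$. Here $S$ is the union of the supports of all estimates so far, and the net points are $s$-sparse.

**Step 3 (a bounded number of rounds).** Freeze $b=\hat\beta$ and start from $\delta=h_*$. In each round query $\mathcal M(b,h_*,q_{\hat P},\delta)$, and then replace $\delta$ by $C_1(\delta^a+\epsilon_*)$.

### 2.2 Main Results

In Theorems 1 and 2 and their corollaries, $d=\lceil n^\gamma\rceil$ for a fixed $\gamma>0$, and $s\le d$. Thus $d$ may be much larger than $n$. All statements hold for sufficiently large $n$.

**Theorem 1 (Sufficient number of rounds).** *There are $c,K_0>0$ such that, for every fixed $K>K_0$ and all $s\le n^c$, the proposed estimator is an $(R,d^K,\xi_n)$-procedure that estimates, with*
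$$R\le\min\Big\{\frac{s}{K-K_0}+\log_a s,\ \log_a\log n\Big\}+C .$$
*Its error after round $r$ is at most $\max\{\exp(-a^r/C),n^{-\kappa}\}$. These bounds hold whenever the answers are valid. They therefore hold with probability tending to one when the answers are computed from $n$ observations.*

**Theorem 2 (Necessary number of rounds).** *Fix $K>0$ and $J\ge1/2$. Let $\xi\ge n^{-J}$ and $K_1=2+2J/\gamma$. The following hold even if the link is known to be linear.*

*(a) Every $(R,d^K,\xi)$-procedure that selects has*
$$R\ge\min\Big\{\frac{s-1}{K+K_1},\ \log_a\frac{\log n}{\log\log n}-C\Big\}.$$

*(b) Suppose $s\ge n^{\gamma_1}$ for a fixed $\gamma_1>0$. Every $(R,d^K,\xi)$-procedure that selects has $R\ge\log_a\log n-C$. Moreover, if $R\le\log n$, every $(R,d^K,\xi)$-procedure has $\|\hat\beta-\beta\|\ge\exp(-Ca^R)$ with probability at least $3/8$, for some law and some valid answers.*

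**Corollary 1.** *Let $K>K_0$ and $s\le n^c$. Let $R^*$ be the least number of rounds for either task, with $M=d^K$ and $\xi=\xi_n$. Then $R^*=\Theta(\min\{s,\log\log n\})$. More precisely:*

- *If $s\to\infty$ and $s=o(\log\log n)$, then $K-K_0-o(1)\le s/R^*\le K+2+1/\gamma+o(1)$.*
- *If $s/\log\log n\to\infty$, then $R^*=\log_a\log n+O(\log\log\log n)$.*
- *If $s\ge n^{\gamma_1}$, then*
$$R^*=\frac{\log\log n}{\log(1+\alpha)}+O(1).$$

This is immediate from Theorems 1 and 2. The next result describes an oracle that knows the relevant variables. It also covers the case of fixed dimension.

**Theorem 3 (Known support).** *Let $d=s\le n^c$, $\xi=\xi_n$ and $m=\min\{s,\log n\}$.*

*(a) With $M=n^K$ for a large enough fixed $K$, the least number of rounds needed to estimate lies between $\log_a m-C\log\log(3m)-C$ and $\log_a m+C$.*

*(b) Let $d\ge4$ be fixed. A one-round procedure with error at most $n^{-\kappa'}$, $0<\kappa'\le1/2$, needs $M\ge n^{\kappa'(d-3)/a-1-o(1)}$. This holds even for a linear link.*

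A penalized estimator can have the oracle's limit distribution. Theorems 2(a) and 3(a) show that no procedure has the oracle's number of iterations when $s$ grows slowly.

The lower bounds also hold for an actual random sample with limited communication, where no answers are chosen adversarially.

**Corollary 2.** *Suppose $n$ individuals hold one observation each. In each of $R$ rounds they broadcast messages that depend on their own observation, on random coins and on earlier rounds. Message lengths are determined by earlier rounds, and each individual sends $O(\log n)$ bits in total. If the protocol selects, then $R\ge c\min\{s,\log\log n\}$. If also $s\ge n^{\gamma_1}$, then $R\ge\log_a\log n-C$.*

## 3 Examples

These examples are analytical. We report no simulations.

**Example 1 (independent errors).** Let $Y=\theta\beta^\top X+\varepsilon$ belong to the model, with $\varepsilon$ independent of $X$. Stein's identity gives
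$$E[X\,1\{Y\le0\}]=-\theta\,E[f_\varepsilon(-\theta\beta^\top X)]\,\beta ,$$
and the scalar factor is bounded away from zero (compare Li and Duan, 1989). One round of $d$ truncated averages therefore estimates and selects. Similarly, $E[XY]=\theta\beta$ for a linear conditional mean with arbitrary heteroscedasticity. The need to iterate comes from combining a quantile restriction with heteroscedasticity.

**Example 2 (iterated screening).** Iterated screening (Fan and Lv, 2008) is usually motivated by correlated covariates. In the laws behind Theorem 2(a), the covariates are independent and the quantile is linear. The relevant variables form groups with decreasing coefficients. The effect of each group on the distribution of $Y$ oscillates as a function of the preceding group, so it averages out unless that entire group is used. Each group becomes visible only after the previous one has been found.

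**Example 3 (Lipschitz densities).** For $\alpha=1$ and $s$ a small power of $n$, the number of rounds is $\log_2\log n+O(1)$. The smoothed Newton step of Chen, Liu and Zhang (2019) thus has the optimal order of convergence, and averages of higher-order tensors cannot improve it. Their method is started by solving a quantile regression on a raw subsample. In our accounting, the iterations of that solver also count.

## 4 Conclusions

- In the heteroscedastic model, a procedure based on polynomially many averages per round needs $\Theta(\min\{s,\log\log n\})$ rounds.
- With polynomially many relevant variables, the optimal order of convergence is one plus the Hölder exponent of the conditional density.
- With few relevant variables, finding them takes exponentially more rounds than estimating their coefficients.

The upper bounds assume a Gaussian design and $s\le n^c$. They give rates $n^{-\kappa}$ with $\kappa<1/2$, and we do not claim the endpoint or a polynomial running time. The lower bounds concern procedures that tolerate errors in their averages, or that transmit few bits per observation. The hard laws vary in shape with $x$, so pure scale heteroscedasticity is not settled here.

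## Appendix A: Upper Bounds

A tilde marks the quantities of a second law $\tilde P$. Put
$$\Delta(P,\tilde P)=\|\beta-\tilde\beta\|+|g(0)-\tilde g(0)|.$$
We use the following consequence of (C1) and (C3), valid for every real $e$:
$$\{F(Q(x)+e|x)-\tau\}\,e\ge L^{-1}|e|\min\{|e|,1/L\}.\tag{1}$$

### A.1 One local comparison

Let $\nu$ be the law of $X$ given $|b^\top X|\le h$, where $h\le1$, and let $\|\cdot\|_\nu$ be its $L^2$ norm. Under $\nu$ we have $X=hwb+z$. Here $w$ has a density on $[-1,1]$ between two positive absolute constants, and $z$ is an independent standard Gaussian vector in $b^\perp$.

A polynomial $u$ of bounded degree can be written as $\sum_jw^ju_j(z)$, and $\|u\|_\nu^2\asymp\sum_jEu_j(z)^2$. By Gaussian hypercontractivity, its $L^p(\nu)$ norms for $2\le p<\infty$ are equivalent. The constants depend only on $p$ and the degree.

Suppose that $u$ has degree at most $(k+1)D$, and that $u$ and $b$ together involve at most $4s$ coordinates. If $P$ and $\tilde P$ are compatible with $\mathcal M(b,h,q,\delta)$, then for $0\le l\le k$,
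$$\big|E_\nu[(F-\tilde F)(q(X)+l\delta\,|X)\,u(X)]\big|\le\vartheta\|u\|_\nu/h,\qquad \vartheta=(s\log n)^C\xi_n.\tag{2}$$
To see this, regard each $u_j(z)$ as a polynomial in $x$. Its Hermite expansion shows that its monomial coefficients have $\ell_1$ norm at most $Cs^C\|u\|_\nu$. Clipping changes each monomial by at most $1/n$ in $L^1$. Finally, the conditioning event has probability at least $ch$.

If $\|\beta-b\|\le h$, all moments of $\beta^\top X/h$ under $\nu$ are bounded. Hence, for a constant $A'$,
$$\|Q-q_P\|_\nu\le Ch^{D+1},\qquad \|q_P-g(0)\|_\nu\le A'h.\tag{3}$$
Put $A=2A'+2$.

**Lemma 1.** *Let $0<\delta\le h$, with $h$ below a small constant. Let $b$ be an $s$-sparse unit vector, and $q$ a polynomial of degree at most $D$ in at most $s$ coordinates. Suppose*
$$\|\beta-b\|,\ \|\tilde\beta-b\|\le h,\qquad \|q_P-q\|_\nu,\ \|q_{\tilde P}-q\|_\nu\le A\delta .$$
*If $P$ and $\tilde P$ are compatible with $\mathcal M(b,h,q,\delta)$, then*
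$$\Delta(P,\tilde P)+\|q_P-q_{\tilde P}\|_\nu\le C_1(\delta^a+h^{D+1}+\vartheta/h).$$

*Proof.* Let $e=q_{\tilde P}-q_P$ and $I=E_\nu[(F-\tilde F)(q_{\tilde P}(X)|X)\,e(X)]$.

By (3) and the bound on the densities, up to $L^2$ errors of size $Ch^{D+1}$ we may replace $F(q_{\tilde P}|X)$ by $F(Q+e|X)$ and $\tilde F(q_{\tilde P}|X)$ by $\tau$. The Paley–Zygmund inequality gives $\nu(|e|\ge\|e\|_\nu/2)\ge c$. Also $\|e\|_\nu\le2Ah\le1/L$. So (1) yields
$$I\ge c\|e\|_\nu^2-Ch^{D+1}\|e\|_\nu .$$

For an upper bound, let $\ell_0,\dots,\ell_k$ be the Lagrange polynomials for the nodes $0,\dots,k$. Interpolation reproduces the Taylor polynomial of degree $k$. Thus (C3) gives, for all real $t$,
$$\Big|F(q+\delta t|x)-\sum_l\ell_l(t)F(q+l\delta|x)\Big|\le C\delta^a(1+|t|)^a,$$
and the same holds for $\tilde F$. Take $t=(q_{\tilde P}-q)/\delta$, a polynomial with $\|t\|_\nu\le A$. Each $\ell_l(t)e$ has degree at most $(k+1)D$ and norm at most $C\|e\|_\nu$. By (2), $I\le C(\delta^a+\vartheta/h)\|e\|_\nu$. The two bounds on $I$ prove the claim for $\|e\|_\nu$.

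It remains to show that $\Delta\le C\|e\|_\nu$. For $u=\sum_j w^ju_j(z)$, define
$$U(u)=Eu_1(z),\qquad V(u)=E[z\,u_0(z)].$$
Both are linear in $u$ and bounded by $C\|u\|_\nu$. Write $\beta=\rho b+\beta_\perp$ with $\beta_\perp\perp b$, so that $\rho\ge1/2$. By Stein's identity,
$$U(q_P)=h\rho\,\bar p,\qquad V(q_P)=\bar p\,\beta_\perp,\qquad\text{where }\ \bar p=Ep_P'(\beta_\perp^\top z)=g'(0)+O(h).$$
Thus $\beta_\perp/\rho=hV(q_P)/U(q_P)$, with $U(q_P)\ge ch$ and $\|V(q_P)\|\le Ch$. The same holds for $\tilde P$. Subtracting gives $\|\beta_\perp/\rho-\tilde\beta_\perp/\tilde\rho\|\le C\|e\|_\nu$. Since $\beta$ is the normalization of $b+\beta_\perp/\rho$, we get $\|\beta-\tilde\beta\|\le C\|e\|_\nu$.

It follows that $\|(p_P-p_{\tilde P})(\beta^\top X)\|_\nu\le C\|e\|_\nu$. Under $\nu$, the variable $\beta^\top X/h$ has density at least $c$ on $[-1/4,1/4]$. Equivalence of norms for univariate polynomials of degree at most $D$ now gives $|g(0)-\tilde g(0)|\le C\|e\|_\nu$. ∎

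Put $C_2=4^{a+1}C_1$. Choose $h_0$ small enough for Lemma 1, and so that $3^aC_2h_0^\alpha\le1/2$. Put $\epsilon_*=h_*^{D+1}+\vartheta/h_*$. If the exponent $c$ in $s\le n^c$ is small, then $\epsilon_*=o(n^{-\kappa})$ and $\epsilon_*=o(h_*)$.

### A.2 Steps 1 and 2

**Lemma 2.** *For suitable constants $\epsilon_0$ and $D_0$, any two laws compatible after Step 1 satisfy $\Delta\le h_0/2$.*

*Proof.* Let $e$ be $\tilde Q-Q$ clipped to $[-1/L,1/L]$. By (1),
$$Ee^2\le L\,E[(F-\tilde F)(\tilde Q|X)\,e].$$
Take $1/\epsilon_0$ to be an integer, and let $\ell_l$ be the piecewise linear hat functions on the grid $l\epsilon_0$, $|l|\le\epsilon_0^{-2}$. Replace $(F-\tilde F)(\tilde Q|X)$ by $\sum_l\ell_l(\tilde Q)(F-\tilde F)(l\epsilon_0|X)$. This costs at most $C\epsilon_0$, because the densities are bounded and $\Pr(|\tilde Q|>1/\epsilon_0)\le C\epsilon_0$.

Each $\ell_l(\tilde Q)e$ is a bounded, $C/\epsilon_0$-Lipschitz function of at most $2s$ coordinates. Its Hermite expansion, truncated at degree $D_0$, therefore has $L^2$ error at most $C/(\epsilon_0\sqrt{D_0})$. Treating the truncated part as in (2), we obtain
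$$Ee^2\le C\{\epsilon_0+\epsilon_0^{-3}D_0^{-1/2}+\epsilon_0^{-2}(s\log n)^{C(D_0)}\xi_n\}.$$
This is as small as we wish if we choose $\epsilon_0$, then $D_0$, and then the exponent $c$.

Both $Ee^2$ and $\Delta$ are continuous functions of $(g,\tilde g,\beta^\top\tilde\beta)$ that do not depend on $d$. By Arzelà–Ascoli, this triple ranges over a set with compact closure, when links are given the topology of locally uniform $C^1$ convergence. On the closure, $Ee^2=0$ implies $Q=\tilde Q$. Comparing values and gradients at $x=0$ then gives $\Delta=0$. Hence a small enough $Ee^2$ forces $\Delta\le h_0/2$. ∎

**Lemma 3.** *Let $P$ be the true law, and suppose $\varrho=\operatorname{dist}(\beta,\mathcal B)\le h_0/2$. After a round of Step 2, every compatible $\tilde P$ satisfies*
$$\Delta(P,\tilde P)\le\max\{C_2\varrho^a,\ h_*/4\}.$$

*Proof.* Let $b$ be the centre nearest to $\beta$. Call a scale $h\in\{h_0,\dots,h_*\}$ admissible if $\varrho\le h/2$ and $\Delta\le h/2$. By Lemma 2, $h_0$ is admissible.

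At an admissible scale, (3) shows that Lemma 1 applies with $\delta=h$ and with $q$ the grid point nearest to $g(0)$. Since $D+1\ge a$, it gives
$$\Delta\le C_1(2h^a+\epsilon_*)\le h/4 .$$
So $h/2$ is also admissible, unless $h=h_*$ or $h<4\varrho$. Apply the display at the smallest admissible scale, and use $\epsilon_*=o(h_*)$. ∎

### A.3 Proof of Theorem 1

*Convergence.* Let $\Delta_r=\Delta(P,\hat P)$ after round $r$. Then $\Delta_1\le h_0/2$. Since $\hat\beta\in\mathcal B$, Lemma 3 gives
$$\Delta_{r+1}\le\max\{C_2\Delta_r^a,\ h_*/4\}.\tag{4}$$
Until the floor $h_*/4$ is reached, the quantity $C_2^{1/\alpha}\Delta_r$, which starts below $1/2$, is raised at least to the power $a$ in each round. The floor is therefore reached within $\log_a\log n+C$ rounds. From an error of at most $n^{-1/s}$, with $s\le c\log n$, it is reached within $\log_as+C$ rounds.

*Few relevant variables.* If $s>(\log\log n)^2$, the minimum in the theorem is $\log_a\log n$. So let $s\le(\log\log n)^2$, and put $\delta_*=n^{-1/s}$.

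Let $S_r$ be the set $S$ after round $r$. Let $\theta_r$ be the norm of $\beta$ outside $S_r$, after its $K'$ largest coordinates there have been deleted. Then $\theta_r\le\Delta_r\le h_0/2$ and $\operatorname{dist}(\beta,\mathcal B)\le2\theta_r+\delta_*$.

If $\theta_r\le\delta_*$, Lemma 3 gives $\Delta_{r+1}\le\max\{\delta_*,h_*/4\}$. Otherwise either $\Delta_{r+1}\le h_*/4$, or
$$\|\beta_{S_{r+1}^c}\|\le\Delta_{r+1}\le C_2(3\theta_r)^a<\theta_r .$$
In the last case $S_{r+1}\setminus S_r$ contains at least $K'+1$ relevant variables, by the definition of $\theta_r$. This can occur at most $s/(K'+1)\le s/(K-K_0)$ times. After that many rounds plus two, the error is at most $\max\{\delta_*,h_*/4\}$. Then (4) reaches the floor in $\log_as+C$ more rounds.

We run Step 2 for the smaller of the two numbers of rounds. At its end, every compatible law is within $h_*/4$ of $P$ in the distance $\Delta$.

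*Step 3.* By (3), Lemma 1 applies with $h=\delta=h_*$ and $q=q_{\hat P}$. After the round, every compatible $\tilde P$ satisfies
$$\Delta(P,\tilde P)+\|q_P-q_{\tilde P}\|_\nu\le\delta^+:=C_1(\delta^a+\epsilon_*)\le h_* .$$
Since $A\ge2$, the lemma applies again with $\delta^+$ and the new $q_{\hat P}$. We have $\delta^+\le C_1h_*^\alpha\delta+C_1\epsilon_*$, and $h_*^\alpha$ is polynomially small. A bounded number of rounds therefore gives error at most $2C_1\epsilon_*\le n^{-\kappa}$. The bound after round $r$ follows from (4), because $a^r\le C\log n$ throughout.

*Budget.* Step 1, Step 3 and each centre in Step 2 use at most $(nd)^C$ averages per round, with $C$ independent of $K$. The net can be chosen with at most
$$(d+1)^{K'}(|S|+1)^s(3n^{1/s})^s\le d^{K'}n^2$$
points. Hence $M\le d^K$ if $K_0$ is a large enough constant. ∎

**Upper bound in Theorem 3(a).** If $s\le c\log n$, take $\mathcal B$ in the first round of Step 2 to be an $n^{-1/s}$-net of the unit sphere, with at most $3^sn$ points. Lemma 3 and (4) then give $\log_as+C$ rounds. For larger $s$, use $\mathcal B=\{\hat\beta\}$ and the bound $\log_a\log n+C$. ∎

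## Appendix B: Lower Bounds

Let $v_1,\dots,v_{R+1}$ be independent random unit vectors supported on disjoint blocks of coordinates, none containing coordinate 1. For decreasing positive numbers $\delta_r$ with $\sum_r\delta_r\le1$, put
$$U_r=v_r^\top x,\qquad Z_0=x_1,\qquad Z_r=x_1+\sum_{j\le r}\delta_jU_j .$$
We construct laws $P_t$ whose conditional quantile is $Z_t$. Their links are linear, with slope in $[1,2]$. The unit indices of $P_R$ and $P_{R+1}$ have different supports and are at least $\delta_{R+1}/2$ apart.

We check (C3) by the following interpolation bound. Suppose $0<\delta\le1$ and $|u^{(l)}|\le B\delta^{-l}$ for $l\le k+1$. Then $|u'|$ and the $(a-k)$-Hölder seminorm of $u^{(k)}$ are both at most $2B\delta^{-a}$.

### B.1 Two general lemmas

**Lemma 4.** *Let $\tilde E_1,\dots,\tilde E_{R+1}$ be linear functionals, with $\tilde E_t$ depending only on $v_1,\dots,v_t$. Suppose that, for every $|\phi|\le1$:*

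*(i) $|E_{P_t}\phi-\tilde E_t\phi|\le\xi/2$ for $t=R,R+1$;*

*(ii) for each $r\le R$, given $v_1,\dots,v_{r-1}$, the probability that $|\tilde E_{r+1}\phi-\tilde E_r\phi|>\xi/(2R)$ is at most $1/(4MR^2)$.*

*Consider a task for which no output is correct under both $P_R$ and $P_{R+1}$. Then every $(R,M,\xi)$-procedure succeeds with probability at most $5/8$ under one of these laws, for some $v_1,\dots,v_{R+1}$ and some valid answers.*

*Proof.* In an ideal run, answer each query $\phi$ of round $t$ by $\tilde E_t\phi$. The queries of round $t$ then depend only on $v_1,\dots,v_{t-1}$ and the procedure's randomness. So (ii) applies to them for every $r\ge t$. A union bound over at most $MR^2$ events, together with (i), shows that with probability at least $3/4$ all ideal answers are valid for both $P_R$ and $P_{R+1}$.

Under either law, give the ideal answer when it is valid and the exact expectation otherwise. With probability at least $3/4$ the two outputs coincide. The two average success probabilities thus sum to at most $5/4$. ∎

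**Lemma 5.** *Let $h_v$ be elements of a real Hilbert space with $\|h_v\|^2\le B$, and let $v,v'$ be independent and identically distributed. Suppose $\Pr(|\langle h_v,h_{v'}\rangle|>\sigma^2/8\mid v)\le\varpi$ for every $v$. If $\|\phi\|\le2$, then*
$$\Pr(|\langle\phi,h_v\rangle|>\sigma)\le8B\varpi/\sigma^2 .$$

*Proof.* Let $\mathcal E$ be the event in question, $\pi$ its probability, and $\varsigma_v$ the sign of $\langle\phi,h_v\rangle$. Then
$$\sigma^2\pi^2/4\le\|E[\varsigma_v1_{\mathcal E}h_v]\|^2\le\sigma^2\pi^2/8+B\varpi\pi .\qquad∎$$

We always take $\sigma=\xi/(2R)$.

### B.2 Hiding by oscillation

**Proposition 1.** *Let $C_0$ be a large constant depending only on $\tau$ and $\alpha$, and let $0<\xi\le1/2$ and $0<\theta\le1$. Let $U_{R+1}=x_2$. For $r\le R$, let $v_r$ be uniform on a finite set of at least $C_0MR^4\xi^{-2}$ unit vectors in its block, any two of which satisfy $(v^\top v')^2\le1-\theta^2$. Put*
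$$T=C_0\sqrt{\log(2R/\xi)},\qquad\omega=T/\theta,\qquad\delta_1=\frac1{4T},\qquad\delta_{r+1}=\frac{(\delta_r/\omega)^a}{C_0RT}.$$
*Then there are laws $P_t$ with conditional quantile $Z_t$ that satisfy (C3) and the hypotheses of Lemma 4. Moreover,*
$$\log(1/\delta_{R+1})\le Ca^R\log(RT/\theta).\tag{5}$$

*Proof.* The bound (5) follows by solving the recursion. Fix three smooth functions:

- a distribution function $\Lambda$ with bounded derivatives, with $\Lambda(0)=\tau$, and with density equal to a constant $f_*>0$ on $[-3,3]$;
- a $2\pi$-periodic function $\psi$ with mean zero, equal to 1 on $[-1,1]$;
- a function $\zeta$ supported in $[-2,2]$, equal to 1 on $[-1,1]$.

Define
$$\tilde F_t(y|x)=\Lambda(y-Z_1)-f_*\,\zeta(y-x_1)\sum_{r<t}\delta_{r+1}U_{r+1}\,\psi\Big(\frac{\omega(y-Z_r)}{\delta_r}\Big).$$
Let $G_t=\{\max_{j\le t}|U_j|\le T\}$. The law $P_t$ has conditional distribution function $\tilde F_t$ on $G_t$, and $\Lambda(y-Z_t)$ elsewhere. Put $\tilde E_t\phi=E\int\phi(X,y)\,\partial_y\tilde F_t(y|X)\,dy$.

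*Membership in the model.* On $G_t$ we have $|Z_j-x_1|\le1/2$ for $j\le t$, and $|Z_t-Z_r|\le2T\delta_{r+1}\le\delta_r/\omega$ for $r<t$. At $y=Z_t$, every factor $\zeta$ and $\psi$ therefore equals one, and
$$\tilde F_t(Z_t|x)=\tau+f_*(Z_t-Z_1)-f_*(Z_t-Z_1)=\tau .$$
The $r$th summand, with its factor $\zeta$, has $l$th derivative at most $C\delta_{r+1}T(\omega/\delta_r)^l$. The whole perturbation thus has derivative and Hölder seminorm at most $C/C_0\le f_*/2$. It is supported where the base density equals $f_*$. So $\tilde F_t$ is a distribution function on $G_t$, and (C3) holds. Off $G_t$, both properties are clear.

*Hypothesis (i).* We have $\delta_{r+1}\omega/\delta_r\le1/R$, so $\int|\partial_y\tilde F_t|\,dy$ has bounded second moment. By Cauchy–Schwarz,
$$|E_{P_t}\phi-\tilde E_t\phi|\le C\Pr(G_t^c)^{1/2}\le C\sqrt R\,e^{-T^2/4}\le\xi/2 .$$

*Hypothesis (ii).* Condition on all directions except $v=v_r$. Let $h_v=\partial_y(\tilde F_{r+1}-\tilde F_r)$. We work in $L^2$ of Gaussian measure in $x$ times Lebesgue measure on $\{y:|y-x_1|\le2\}$. In this space $\|\phi\|\le2$. Expanding $\psi$ in its Fourier series gives
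$$h_v=U_{r+1}\sum_{l\ne0}c_l(y,x_1,U_1,\dots,U_{r-1})\,e^{il\omega v^\top x},\qquad\sum_l\sup|c_l|\le C .$$
In particular $\|h_v\|\le C$. For $v\ne v'$ and nonzero integers $l,l'$,
$$|Ee^{i\omega(lv+l'v')^\top X}|=e^{-\omega^2\|lv+l'v'\|^2/2}\le e^{-\omega^2\theta^2/2}=e^{-T^2/2}.$$
Block $r$ is independent of the other variables that appear. Hence $|\langle h_v,h_{v'}\rangle|\le Ce^{-T^2/2}\le\sigma^2/8$. Lemma 5, with $\varpi=\xi^2/(C_0MR^4)$, gives (ii). ∎

**Proof of Theorem 2(a).** We may take $\xi=n^{-J}$. Put $s_0=\lceil K+2J/\gamma+1\rceil\le K+K_1$. Suppose that
$$2+Rs_0\le s\qquad\text{and}\qquad R\le\log_a(\log n/\log\log n)-C .$$
Divide each of $R$ blocks into $s_0$ parts of size $p=\lfloor(d-2)/(Rs_0)\rfloor$. Let $v_r$ have entry $s_0^{-1/2}$ at one uniformly chosen coordinate of each part.

The number of choices is $p^{s_0}\ge d^{s_0-1/2}\ge C_0d^KR^4n^{2J}$. Two different choices have inner product between $0$ and $1-1/s_0$. So Proposition 1 applies with $\theta=s_0^{-1/2}$.

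By (5), $\log(1/\delta_{R+1})\le(\kappa/2)\log n$ when $C$ is large. All nonzero coefficients of both unit indices are at least $\delta_{R+1}/2\ge3n^{-\kappa}$. Both laws lie in $\mathcal P(d,s)$, and their supports differ in coordinate 2. By Lemma 4, the procedure does not select. A procedure that selects must therefore violate one of the two displayed conditions, which is the claim. ∎

**Lower bounds in Theorem 3.** Use blocks of size $p=\lfloor(s-2)/R\rfloor\ge2$. For $v$ uniform on the unit sphere of $\mathbb R^p$ and a fixed unit vector $v_0$, the variable $1-(v^\top v_0)^2$ has the $\mathrm{Beta}((p-1)/2,1/2)$ law. For $\theta\le1/2$, it is below $\theta^2$ with probability at most $2\theta^{p-1}$. A maximal separated set thus has at least $\theta^{-(p-1)}/2$ points. So Proposition 1 applies with
$$\theta=\min\{1/2,\ (2C_0MR^4\xi_n^{-2})^{-1/(p-1)}\}.$$
By Lemma 4, error at most $n^{-\kappa}$ is impossible if $\delta_{R+1}>4n^{-\kappa}$.

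For (a), inequality (5) gives $\log(1/\delta_{R+1})\le Ca^R(R\log n/s+\log\log n)$. Estimation therefore fails if $Ra^R\le cs$ and $a^R\le c\log n/\log\log n$. The first condition also ensures $p\ge2$. Both hold when $R\le\log_am-C\log\log(3m)-C$.

For (b), we have $R=1$, $p-1=d-3$ and $\delta_2\ge\theta^a/(\log n)^C$. The requirement $\delta_2\le4n^{-\kappa'}$ gives $M\xi_n^{-2}\ge n^{\kappa'(d-3)/a-o(1)}$. ∎

### B.3 Hiding by exact moment matching

The preceding construction loses logarithmic factors at each level, partly through the truncation at $T$. The next one loses only constants. It shifts the whole distribution and then cancels the low-order moments by a correction that vanishes at the quantile.

**Proof of Theorem 2(b).** Take $\xi=n^{-J}$ and $R\le\log n$. Use $R+1$ blocks of size $p=\lfloor n^{\min(\gamma_1,\kappa)/2}\rfloor$, and let each $v_r$ have independent random entries $\pm p^{-1/2}$ on its block. The number of relevant variables is then at most $s$. Fix an integer $m$ with $p^{-(m+1)/4}\le n^{-2J-1}$.

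For a small constant $\eta\le1/4$, depending on $m$, put
$$\delta_1=\eta,\qquad\delta_{r+1}=\eta2^{-r}\delta_r^a .$$
Then $\log(1/\delta_{R+1})\le Ca^R$.

*Ingredients.* Let $\Lambda$ now be the logistic distribution function shifted so that $\Lambda(0)=\tau$, with density $\lambda$. It satisfies $|\Lambda^{(l)}|\le C_l\lambda$ for $l\ge1$, and $\lambda(y+u)\le e^{|u|}\lambda(y)$. Let $H_i$ be the orthonormal Hermite polynomials, and let $N,N'$ be independent standard normal variables.

The Gram matrix of $H_0,\dots,H_m$ on any interval is invertible. Hence there are bounded functions $\chi_i^+,\chi_i^-,\chi_i^0$, supported on $[4,5]$, $[-5,-4]$ and $[-1,1]$ respectively, such that each family satisfies
$$E[\chi_i(N)H_j(N)]=1\{i=j\},\qquad i,j\le m .$$
Let $\rho$ be smooth, equal to 1 on $(-\infty,-1]$ and to 0 on $[1,\infty)$. Put
$$\chi_i(t,u)=\rho(t)\chi_i^+(u)+(1-\rho(t))\chi_i^-(u).$$
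For every $t$ this family has the same duality property in $u$. It vanishes unless $|t-u|\ge3$ and $|u|\le5$.

For $l\ge1$, put
$$\pi_l=1_{[-l,l]}+\sum_{j\le m}E[H_j(N)1\{|N|>l\}]\,\chi_j^0 .$$
Then $\pi_l$ is supported on $[-l,l]$, and $\pi_l-1$ is orthogonal to $H_0,\dots,H_m$. Also $\|\pi_l\|_\infty\le1+Ce^{-l^2/4}$, so any product of distinct $\pi_l$ is bounded by one constant.

Finally, let
$$\mu^r_{ij}(u)=E\big[\{\Lambda(u-\delta_rN-\delta_{r+1}N')-\Lambda(u-\delta_rN)\}H_i(N)H_j(N')\big].$$
Its derivatives of orders $0,\dots,k+1$ are bounded by $C\delta_{r+1}\lambda(u)$.

*The laws.* Define
$$W_r(y,x)=\sum_{i,j\le m}\mu^r_{ij}(y-Z_{r-1})\;\chi_i\Big(\frac{y-Z_{r-1}}{\delta_r},U_r\Big)\,\chi_j^0(U_{r+1}),$$
$$F_t(y|x)=\Lambda(y-Z_t)-\sum_{r=1}^{t-1}W_r(y,x)\prod_{j=r+2}^t\pi_{j-r}(U_j).$$

*Membership in the model.* Where the $r$th summand is nonzero, $|U_r|\le5$ and $|U_{r+l}|\le l$ for $1\le l\le t-r$. On that set,
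$$|Z_t-Z_r|\le\delta_r\sum_{l\ge1}l\eta^l\le\delta_r,\qquad |y-Z_r|\ge3\delta_r,\qquad|Z_t-Z_{r-1}|\le2 .$$
The first two inequalities show that the summand vanishes at $y=Z_t$. Hence $F_t(Z_t|x)=\tau$.

The third shows that the summand has $l$th derivative at most $C\delta_{r+1}\delta_r^{-l}\lambda(y-Z_t)$, for $0\le l\le k+1$. We have $\sum_r\delta_{r+1}\delta_r^{-a}\le\eta$. So, for small $\eta$, $F_t$ is a distribution function whose density lies between $\frac12\lambda(y-Z_t)$ and $\frac32\lambda(y-Z_t)$, and (C3) holds. Let $P_t$ be the resulting law and take $\tilde E_t=E_{P_t}$. Hypothesis (i) of Lemma 4 is then trivial.

*Hypothesis (ii).* Subtraction gives
$$F_{r+1}-F_r=\{\Lambda(y-Z_{r+1})-\Lambda(y-Z_r)-W_r\}-\sum_{r'<r}W_{r'}\prod_{j=r'+2}^{r}\pi_{j-r'}(U_j)\cdot\{\pi_{r+1-r'}(U_{r+1})-1\}.$$
Fix $y,x_1,U_1,\dots,U_{r-1}$. The right side is orthogonal to $H_i(U_r)H_j(U_{r+1})$ for all $i,j\le m$. For the first term, this follows from the definitions of $\mu^r_{ij}$ and $\chi_i$. For the sum, integrate over $U_{r+1}$. The same orthogonality holds for $h_v=\partial_y(F_{r+1}-F_r)$, where $v=(v_r,v_{r+1})$.

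Work in $L^2$ of Gaussian measure times $e^{|y|}dy$. The density bounds give $\|h_v\|^2\le C$. Moreover,
$$E_{P_{r+1}}\phi-E_{P_r}\phi=\langle\phi e^{-|y|},h_v\rangle,\qquad\|\phi e^{-|y|}\|\le2 .$$
For unit vectors $u,u'$ we have $E[H_i(u^\top X)H_j(u'^\top X)]=1\{i=j\}(u^\top u')^i$. Every nonzero Hermite coefficient of $h_v$ has an index above $m$. Therefore
$$|\langle h_v,h_{v'}\rangle|\le C\max\{|v_r^\top v_r'|,\ |v_{r+1}^\top v_{r+1}'|\}^{m+1}.$$
By Hoeffding's inequality, the maximum exceeds $p^{-1/4}$ with probability at most $\varpi=4e^{-\sqrt p/2}$. Otherwise the right side is at most $Cn^{-2J-1}\le\sigma^2/8$. Since $\varpi$ is smaller than any power of $1/n$, Lemma 5 gives (ii).

*Conclusion.* By Lemma 4, for some law and some valid answers, the error is at least $\delta_{R+1}/4\ge\exp(-Ca^R)$ with probability at least $3/8$. If $R\le\log_a\log n-C$, the nonzero coefficients of both laws are at least $\delta_{R+1}/(2\sqrt p)\ge3n^{-\kappa}$. Their supports differ, so selection also fails. ∎

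### B.4 Proof of Corollary 2

We use the simulation argument of Ben-David and Dichterman (1998) and Steinhardt, Valiant and Wager (2016), keeping track of rounds. Let $B=O(\log n)$ bound the number of bits per individual. We may assume $R\le\log n$, and we fix the public coins.

For a transcript $\mathsf H$ of the first few rounds, let $\phi_{i,\mathsf H}(x,y)$ be the probability that individual $i$, holding $(x,y)$ and shown the earlier rounds of $\mathsf H$, sends her part of $\mathsf H$. Put $p_i(\mathsf H)=E\phi_{i,\mathsf H}$. The probability of $\mathsf H$ is $\prod_ip_i(\mathsf H)$. Given $\mathsf H$, the next messages are independent, and individual $i$ sends $u$ with probability $p_i(\mathsf H,u)/p_i(\mathsf H)$.

To simulate a round, query the at most $n2^B$ numerators. Draw each message with probabilities proportional to the positive parts of the answers, or arbitrarily if these all vanish. For individual $i$, the total variation error is at most $2^B\xi/p_i(\mathsf H)$.

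Under the true protocol, $E[1/p_i(\mathsf H)]\le2^B$. Indeed, given the data and coins of the others, individual $i$ has at most $2^B$ possible message sequences. Each occurs with probability $p_i(\mathsf H)$, for the transcript $\mathsf H$ that it produces.

Coupling round by round, the total error is at most $nR4^B\xi$. This is below $0.01$ for $\xi=n^{-J}$ with $J$ large. The simulation is an $R$-round procedure with polynomial budget that succeeds with probability above $2/3-0.01>5/8$. The proofs of Theorem 2 therefore apply to it. ∎
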